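# Minimax Dynamic Programming with Incomplete State Measurements: Convergence Rate and Controller Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how long a horizon, and how much memory, worst case control of a finite system requires when the state is incompletely measured. Let $d$ be the largest number of states that give the same measurement. Let $T$ be the horizon, or $1/(1-\beta)$ for a discount factor $\beta$. For every system, the normalized optimal cost converges with error $O((\log T)^{-1/d})$, and a controller with $O(\epsilon^{-d})$ bits of memory is $\epsilon$-optimal in the long run. Conversely, for every $0<\alpha<d-4$, a fixed system is constructed whose error is $\Omega((\log T)^{-1/\alpha})$ and whose $\epsilon$-optimal controllers need $\Omega(\epsilon^{-\alpha})$ bits. Thus the worst case rate is logarithmic, the number of aggregate states required is doubly exponential in $d$, and the exponent governing both is identified to within an additive constant.

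## 1 Introduction

Minimax Dynamic Programming (DP) describes an uncertain system by its next state sets. Control $u$ at state $x$ may lead to any $y\in\Gamma(x,u)$, at a cost $c(x,u,y)\in[0,1]$, and a policy is charged for its worst path.

Chakravorty and Hyland [6] gave an actor-critic algorithm for this problem and studied the merging of states into cells $S_1,\dots,S_M$. They proposed next state sets as a treatment of incomplete measurements, because the construction needs no Markov property. Their results leave the price of this treatment open. Their error bound lets the control depend on the true state, and it diverges as $\beta\to1$. For controls that depend only on the cell, they show by example that no such bound holds.

Here the cell is what the controller measures. It sees neither the state nor the cost, but it may remember past measurements. If the initial state is known to lie in $X$, the optimal costs are

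$$J_n^*(X)=\inf_\mu\sup\sum_{k<n}c_k,\qquad J_\beta^*(X)=\inf_\mu\sup\sum_{k\ge0}\beta^kc_k. \tag{1.1}$$

The supremum is over the paths from $X$ under the policy $\mu$, and $c_k$ is the cost of step $k$. We write $v_T(X)$ for either $J_n^*(X)/n$ with $T=n$, or $(1-\beta)J^*_\beta(X)$ with $T=1/(1-\beta)$.

To see why memory matters, consider one cell containing two states that never change. Control 1 costs 1 in the first state and 0 in the second, and control 2 does the opposite. Every policy based on the cell alone pays 1 per step in the worst case. With one bit of memory, the controller can alternate and pay $1/2$. We ask how much memory, and how long a horizon, can be needed in general.

**Main result.** Let $d=\max_m|S_m|$. For every system, both versions of $v_T(X)$ converge to the same limit $v(X)$, and

$$|v_T(X)-v(X)|\le C^d\left(\frac{M^2}{\ln T}\right)^{1/d}, \tag{1.2}$$

where $C$ is an absolute constant. For every $d\ge5$ and $0<\alpha<d-4$, there are a system, a set $X$ and a constant $c>0$ such that

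$$v_T(X)-v(X)\ge c\,(\ln T)^{-1/\alpha}\qquad\text{for all }T\ge2. \tag{1.3}$$

The same two bounds hold for the loss in average cost of the best controller with at most $T$ memory states.

With complete measurements, the error is $O(1/T)$ and no memory is needed [19]. With incomplete measurements, the information state is classical [5, 9], and its approximation at a fixed discount factor is studied in [11]. The long run problem is a mean-payoff game with partial observation. Comparing its value with a threshold is undecidable, and attaining the value may take infinite memory [13, 14].

When there are no measurements at all, the value can be approximated [8, 12]. For related games on products of matrices, a limit exists by subadditivity [1] and can be approximated under a strict positivity assumption [2]. We know of no published rate for general measurements, and of no published example with logarithmic convergence. For expected costs, no computable bound like (1.2) is possible [7, 15]. Equality of finite horizon and discounted limits is the subject of Tauberian theorems such as [18]; here it follows from the proof of the rate.

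The upper bound borrows doubling of variables and envelopes from the theory of viscosity solutions [10]. It combines them with a recurrence argument over logarithmic scales. The lower bound borrows the coding of stacks by Cantor sets [16], computation with piecewise constant velocities [4], the link between precision and storage [3], and the device of letting an opponent challenge a computation [13, 17]. The new point is that each step of the computation is made to multiply the elapsed time.

The paper is organized as follows. Section 2 sets up the DP equation. Section 3 proves (1.2), using a comparison principle whose proof is in the appendix. Section 4 constructs the example for (1.3). Section 5 treats aggregation and memory.

## 2 The Minimax DP Equation with Incomplete Measurements

The state space $S$, with $N$ elements, and the control space $A$ are finite. All sets $\Gamma(x,u)$ are nonempty. The cells $S_1,\dots,S_M$ partition $S$ and have at most $d$ elements each. Throughout, $\|\cdot\|$ is the sup norm.

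**Definition 2.1** *An information set is a nonempty subset $X$ of a cell. Its successors under $u$ are the nonempty sets $\Gamma(X,u)\cap S_m$. A policy assigns a control to each finite sequence of measured cells.*

**Definition 2.2** *Let $\mathcal X$ be a family of information sets. A control is allowed at $X\in\mathcal X$ if all successors of $X$ under it belong to $\mathcal X$. The family is closed if each of its members has an allowed control.*

The family of all information sets is closed and allows every control. Smaller families are needed only in Section 5.

An information vector is an element $w\in\mathbb R^X$. Its coordinate $w_x$ records the largest cost accumulated on a path that is consistent with the measurements and ends at $x$. For a matrix $E$ with entries in $\mathbb R\cup\{-\infty\}$, put

$$(wE)_y=\max_{x\in X}\,(w_x+E_{xy}), \tag{2.1}$$

and discard the coordinates equal to $-\infty$. Let $E^{u,m}_{xy}=c(x,u,y)$ if $y\in\Gamma(x,u)\cap S_m$, and $E^{u,m}_{xy}=-\infty$ otherwise. The matrix $hE$ is obtained by multiplying the finite entries of $E$ by $h$.

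The next definition covers both criteria in (1.1).

**Definition 2.3** *A schedule with parameter $T\ge1$ is one of the functions $h(t)=\min(t,1/T)$ or $h(t)=t/T$, for $t\ge0$. Starting from $t_0=t$, it generates weights $\omega_k(t)=h(t_k)$, where $t_{k+1}=t_k-h(t_k)$. Given a closed family, its cost-to-go is*

$$W(w,t)=\inf_\mu\sup\Big[w_{x_0}+\sum_{k\ge0}\omega_k(t)c_k\Big], \tag{2.2}$$

*where $\mu$ uses only allowed controls.*

For the family of all information sets, $W(0_X,1)=v_T(X)$.

**Proposition 2.1** *The function $W$ is 1-Lipschitz in $w$, and adding a constant to $w$ adds that constant to $W$. It is nondecreasing and 1-Lipschitz in $t$, with $W(w,0)=\max_xw_x$. Moreover,*

$$W(w,t)=\min_{u\ \mathrm{allowed}}\ \max_m\ W\big(w(h(t)E^{u,m}),\,t-h(t)\big), \tag{2.3}$$

*where $m$ ranges over the possible measurements.*

**Proof:** The weights are nondecreasing in $t$ and sum to $t$, so the first assertions follow from (2.2). For (2.3), split each path after its first step and maximize over its initial state. The policies to be followed after different measurements can be chosen independently. q.e.d

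## 3 Convergence of the Optimal Cost-to-go

Fix a closed family $\mathcal X$. A *point* is a pair $z=(w,t)$ with $w\in\mathbb R^X$, $X\in\mathcal X$ and $t\in\mathbb R$. Lipschitz conditions refer to points with the same $X$.

A *step* at $X$ is a matrix $E$ with entries in $[-1,1]\cup\{-\infty\}$ that maps vectors on $X$ to vectors on a member of $\mathcal X$. Write

$$z\circ_hE=(w(hE),\,t-h).$$

The following comparison principle is the main tool. Its constant does not depend on the ratio of the two step sizes.

**Proposition 3.1** *For each $0<\epsilon\le1$ there is $K\ge1$ with*

$$\ln K\le M^2\,2^{O(d^2)}\,\epsilon^{-d} \tag{3.1}$$

*and the following property. Let $G,F$ be 1-Lipschitz functions of points, with $G-F$ bounded above. Let $h_1,h_2>0$ and $\bar h=\max(h_1,h_2)$. Then there are points $z,z'$ with the same information set such that*

$$(G-F)(z)\ge\sup(G-F)-3K\bar h,\qquad\|z-z'\|\le K\bar h,$$

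*and no step $E$ satisfies both*

$$G(z\circ_{h_1}E)\ge G(z)+\epsilon h_1,\qquad F(z'\circ_{h_2}E)\le F(z')-\epsilon h_2. \tag{3.2}$$

**Proof:** See the appendix.

**Proposition 3.2** *Let $0<\epsilon\le1/120$. Let $W,W'$ be the cost-to-go functions of schedules $h,h'$, of either type, with parameters $T,T'\ge K/\epsilon^3$. Then $|W(w,1)-W'(w,1)|\le200\epsilon$ for all $w$.*

**Proof:** By symmetry, suppose that $W(w,1)-W'(w,1)>200\epsilon$ for some $w$. On $0\le t\le1$, let

$$\Delta(w,t)=W(w,t)-W'(w,t)-100\epsilon t.$$

Then $\Delta(w,t)\le t$, and its supremum $\Delta^*$ exceeds $100\epsilon$. Choose $(w^*,t^*)$ at which $\Delta>\max(100\epsilon,\Delta^*-\epsilon/T)$. In particular $t^*>100\epsilon$. Put $h_1=h(t^*)$ and $h_2=h'(t^*)$, so that $\epsilon/T\le\bar h\le\epsilon^3/K$.

For all real $t$, define

$$\begin{aligned}4G(w,t)&=W(w,t^+)-100\epsilon t^+-(t-1)^+-20\epsilon|t-t^*|,\\ 4F(w,t)&=W'(w,t^+).\end{aligned} \tag{3.3}$$

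By Proposition 2.1, $G$ and $F$ are 1-Lipschitz, and

$$4(G-F)\le\Delta^*-20\epsilon|t-t^*|,\qquad\sup4(G-F)\ge\Delta^*-\bar h.$$

Let $z=(w,t)$ and $z'=(w',t')$ be given by Proposition 3.1. Then $20\epsilon|t-t^*|\le13K\bar h$, so both $t$ and $t'$ lie within $\epsilon^2$ of $t^*$. For either type of schedule, $h(t)/h(t^*)$ lies between $1$ and $t/t^*$. Hence

$$|h(t)-h_1|\le\epsilon h_1,\qquad|h'(t')-h_2|\le\epsilon h_2. \tag{3.4}$$

Choose $u$ attaining the minimum in (2.3) for $W'$ at $z'$. For this $u$, choose $m$ attaining the maximum for $W$ at $z$. By (3.4),

$$W(z\circ_{h_1}E^{u,m})\ge W(z)-2\epsilon h_1,\qquad W'(z'\circ_{h_2}E^{u,m})\le W'(z')+2\epsilon h_2.$$

Both time coordinates remain positive. This step therefore raises $4G$ by at least $78\epsilon h_1$, and raises $4F$ by at most $2\epsilon h_2$. Subtracting $10\epsilon$ from the finite entries of $E^{u,m}$ gives a step that satisfies (3.2), a contradiction. q.e.d

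**Proposition 3.3** *For every system and every information set $X$, the quantities $J_n^*(X)/n$ and $(1-\beta)J_\beta^*(X)$ have a common limit $v(X)$. The bound (1.2) holds for all $T>1$.*

**Proof:** Proposition 3.2 gives the Cauchy property across both types of schedule. Letting $T'\to\infty$ bounds the error by $200\epsilon$ whenever $T\ge K/\epsilon^3$.

By (3.1), this condition holds for $\epsilon=C_0^d(M^2/\ln T)^{1/d}$, with a suitable absolute constant $C_0$. If this $\epsilon$ exceeds $1/120$, the bound $200\epsilon$ is trivial. q.e.d

## 4 An Example with Slow Convergence

In the system constructed below, the controller can approach the limiting cost only by running a program until it halts. Executed exactly, the program never halts. Executed with small errors $\eta$, it can halt, but only after at least about $\eta^{-\alpha}$ commands. The time needed for a command grows geometrically.

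Fix $d\ge5$, put $r=d-4$, and let $0<\alpha<r$. Choose an integer $q\ge2$ so large that $b=2q+3$ satisfies $b^\alpha<q^r$. In this section, $c$ and $C$ denote positive constants that depend only on these choices and may change from line to line.

**The program.** There are $r+1$ stacks, numbered $0,\dots,r$. The symbols $1,\dots,q$ are digits, and $q+1$ is a stop symbol. A stack $a_1\dots a_k$, read from the top, is coded by $\xi=\sum_i2a_ib^{-i}$.

A stack with top symbol $a$ has its code in $I_a=[2a/b,(2a+1)/b]$. The empty stack has code $0\in I_0$. Distinct intervals $I_a$ are at least $1/b$ apart. Each stack operation has the form $\xi\mapsto(f\xi+g)/b$:

| Operation | keep | clear | push $a$ | pop $a$ |
|---|---|---|---|---|
| $(f,g)$ | $(b,0)$ | $(0,0)$ | $(1,2a)$ | $(b^2,-2ab)$ |

The program has lines $\mathrm{out}(i,\gamma)$ and $\mathrm{back}(i,\gamma)$, where $1\le i\le r$ and $\gamma\in\{0,1\}$ is a carry. It starts at $\mathrm{out}(1,1)$ with empty stacks. Each line offers the guarded commands listed below. Stacks that are not mentioned are kept.

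At $\mathrm{out}(i,\gamma)$:

- If $\xi_i\in I_a$ with $1\le a\le q$, pop $a$ from stack $i$. If $a+\gamma\le q$, push $a+\gamma$ on stack 0 and go to $\mathrm{out}(i,0)$. Otherwise push 1 on stack 0 and go to $\mathrm{out}(i,1)$.
- If $\xi_i\in I_0$, clear stack $i$ and go to $\mathrm{back}(i,\gamma)$.
- If $\xi_i\in I_{q+1}$, halt.

At $\mathrm{back}(i,\gamma)$:

- If $\xi_0\in I_a$ with $1\le a\le q$, pop $a$ from stack 0, push it on stack $i$, and stay on this line.
- If $\xi_0\in I_0$, clear stack 0. If $i<r$, go to $\mathrm{out}(i+1,\gamma)$. If $i=r$, go to $\mathrm{out}(1,1)$; when $\gamma=1$, this last command also pushes 1 on each of the stacks $1,\dots,r$.

Suppose stacks $1,\dots,r$ have height $k$. One pass through them takes $2r(k+1)$ commands, clears every stack, and increments a counter with $rk$ digits. The height becomes $k+1$ after $q^{rk}$ passes.

**Definition 4.1** *An $\eta$-run is an execution from $\xi=0$ in which each guard holds to within distance $\eta$, and each update is made with error at most $\eta$ in each coordinate.*

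**Proposition 4.1** *For all sufficiently small $\eta$, the first $c\eta^{-\alpha}$ commands of an $\eta$-run agree with those of the exact run. In particular, none of them halts, and $\|\xi\|\le2$ throughout.*

**Proof:** Let $k$ be the largest integer with $10r(k+1)b^{k+1}\eta\le1$. Since $b^\alpha<q^r$, we have $q^{rk}\ge c\eta^{-\alpha}$. During the first $q^{rk}$ commands of the exact run, all heights are at most $k$. Every stack is cleared at least once in any $4r(k+1)$ consecutive commands.

Suppose the two runs have used the same commands so far. Clearing a stack removes its earlier errors. Each later error is multiplied by $b$ raised to the net number of subsequent pops, a factor of at most $b^k$. The codes in the two runs therefore differ by at most $4r(k+1)b^k\eta<1/b-\eta$. Only the correct guard can hold to within $\eta$, so the next commands agree as well. q.e.d

**The system.** There is a start state $o$, which forms a cell by itself. Every other cell has $d$ states, one on each of $d$ *tracks*. A *round* begins when the system leaves $o$ and ends when it returns.

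On leaving $o$, the system may enter any track, and it stays on that track for the round. The possible changes of cell do not depend on the track. We call the choice among next states *nature*. Each step has a cost vector, with one entry for each track.

Let $w\in\mathbb R^d$ be the vector of costs accumulated in the current round. Its first $d-1=r+3$ coordinates are *registers*, named $R_0,\dots,R_r,U,Y$. Until the settlement described below, the last entry of each cost vector is chosen to make the entries sum to zero. The ratios $R_j/U$ represent the codes $\xi_j$. The first step of a round adds $b^2-1$ to $U$ and nothing to the other registers.

The rest of the round consists of the following stages. The cell records the current line, command and stage. Steps with no stated cost are free, and a control that has no meaning in a cell acts like a fixed one that does.

1) *Announcement.* The controller names a command of the current line, with guard $\xi_j\in[a_-,a_+]$. Nature may challenge with either linear form $\ell=R_j-a_+U$ or $\ell=a_-U-R_j$. An unchallenged halt leads to settlement with $\ell=0$.

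2) *Transfers.* Any other unchallenged command, with coefficients $(f_j,g_j)$, is carried out by a sequence of transfers. In a transfer, the controller repeats a fixed step as often as it wishes and then declares the transfer finished. Each repetition subtracts 1 from a source register. The transfers are as follows.

   - For $j=0,\dots,r$ in turn: source $R_j$, adding 1 to $Y$; then source $Y$, adding $f_j$ to $R_j$.
   - Source $U$, adding 1 to $Y$.
   - Source $Y$, adding $b$ to $U$ and $g_j$ to each $R_j$.

   After each transfer, nature may challenge with $\ell$ equal to plus or minus the source register. If there is no challenge, the program moves to its next line.

3) *Settlement.* A challenge with $\ell$ leads at once to settlement with $\ell$. Define a probability vector $p$ by $p_i=p_d+\kappa\ell_i$ for $i<d$, where the $\ell_i$ are the coefficients of $\ell$. The rational constant $0<\kappa\le1$ is so small that $p_i\ge1/(2d)$ for every track and every form used.

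   The controller names a track $i_0$. As often as it wishes, it then chooses a track $i\ne i_0$ and incurs the cost vector $e_i-p_i\mathbf 1$, where $e_i$ is the $i$th unit vector. Finally it returns to $o$.

On entry to settlement, $p\cdot w$ equals $\kappa$ times the value of $\ell$. The settlement steps preserve $p\cdot w$. Writing $\ell$ also for its value on entry, we have throughout settlement

$$\max_iw_i\ge\kappa\ell+\frac{\max_iw_i-\min_iw_i}{2d}. \tag{4.1}$$

If $w$ is integral on entry, the controller can make every coordinate equal to $\kappa\ell$. It names a largest coordinate and raises the others to meet it.

This is a finite system with rational costs. An increasing affine change puts the costs in $[0,1]$ and affects only the constants below, so we use the costs as given.

**Proposition 4.2** *For every $\epsilon>0$, there are a policy and a constant $C_\epsilon$ such that every path of $n$ steps from $o$ costs at most $\epsilon n+C_\epsilon$.*

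**Proof:** Fix $k\ge2$. In each round, the controller announces the correct commands and stops each transfer when its source is zero. A command then replaces $R_j$ by $f_jR_j+g_jU$ and $U$ by $bU$. The registers are integers, their ratios follow the exact run, and no challenge has a positive value.

The controller makes one exception, at the first command of the first pass at height $k$. This command pops stack 1, whose digits are all 1. At this time $U=(b^2-1)b^j$ for some $j\ge k$. The controller continues the transfer out of $R_1$ for

$$\Delta=\frac{2q\,b^{2-k}U}{b^2-1}$$

extra steps, which is an integer. After the command, $R_1$ exceeds its exact value by $(b^2-1)\Delta$. Thus $\xi_1$ has increased by $2qb^{-(k-1)}$, which changes the bottom symbol of stack 1 into the stop symbol. The controller continues exactly from there, and halts when this symbol reaches the top.

The only challenge with a positive value occurs after the extended transfer. Its value is $\Delta\le b^{2-k}U$. By then the round has lasted at least $U/b$ steps, because the preceding command transferred that amount.

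The controller settles as described after (4.1). On every track, each round then costs at most $b^{3-k}$ times its length. For fixed $k$, the rounds have bounded length. Taking $k$ large proves the result. q.e.d

**Proposition 4.3** *For this system, $v(\{o\})=0$, and $v_T(\{o\})\ge c(\ln T)^{-1/\alpha}$ for all $T\ge2$ and both criteria.*

**Proof:** By Proposition 4.2, it suffices to prove the inequality. Fix a policy, and let $\omega_k$ be $\mathbf 1_{k<n}$ or $\beta^k$.

Consider a round whose first weight is positive, and divide all weights by that one. The weights in the round are then at most 1, and their sum $L$ is at most $T$. From now on, $w$ and the registers denote weighted sums of costs. The *duration* of a stage is the sum of its weights.

Let $\sigma$ be the value of $U$ at the beginning of the current command. Nature challenges whenever an available form exceeds $\zeta\sigma$, where

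$$\zeta=c_0(\ln T)^{-1/\alpha}$$

and $c_0$ is a small constant.

*The program cannot halt unchallenged.* Suppose that $|R_j|\le2\sigma$ and $|Y|\le\zeta\sigma$ at the beginning of a command. In an unchallenged transfer, the amount transferred is within $\zeta\sigma$ of the initial value of the source. Hence an unchallenged command has duration at most $C\sigma$ and produces

$$R_j'=f_jR_j+g_j\sigma+O(\zeta\sigma),\qquad U'=b\sigma+O(\zeta\sigma),\qquad|Y'|\le\zeta\sigma. \tag{4.2}$$

For small $c_0$, it follows that $U'\ge2\sigma$ and that the ratios perform one command of a $C\zeta$-run. By Proposition 4.1, the argument can be repeated for $c\zeta^{-\alpha}$ commands, none of which is an unchallenged halt.

On the other hand, $U\le CT$ always. So at most $1+\log_2(CT)$ commands can be begun. For small $c_0$, this is less than $c\zeta^{-\alpha}$ for every $T\ge2$. The round therefore either stays in one transfer forever or reaches a challenge.

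*Every round is costly.* Let $P=\max_iw_i$ at the end of the round, taking the limit if the round is infinite. We claim that

$$P\ge c\zeta L. \tag{4.3}$$

Let $\sigma$ refer to the last command begun. Let $\tau$ be the amount moved in its last transfer, with $\tau=0$ if its announcement was challenged. Since $U$ at least doubles from one command to the next, the duration $L_1$ of the round before any settlement satisfies $1\le L_1\le C(\sigma+\tau)$.

Suppose the last transfer never ends. In the limit, its source has absolute value at least $\tau-C\sigma$. Also $\max(U,Y)\ge\sigma/4$. Indeed, $U=\sigma$ until the last two transfers of a command, and during those two $U+Y\ge(1-\zeta)\sigma$. Thus $\|w\|\ge c(\sigma+\tau)$. The coordinates of $w$ sum to zero, so $P\ge\|w\|/d\ge cL$.

Suppose instead that nature challenges. The value of the challenge satisfies

$$\ell\ge\max(\zeta\sigma,\ \tau-C\sigma)\ge c\zeta L_1.$$

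Let $\tau'$ be the total weight of the settlement steps $e_i-p_i\mathbf 1$. These steps increase some difference $w_i-w_{i_0}$ by at least $\tau'/d$, from an initial value of at least $-CL_1$. By (4.1),

$$P\ge\max\Big(c\zeta L_1,\ \frac{\tau'}{2d^2}-CL_1\Big)\ge c\zeta(L_1+\tau').$$

Since $L\le L_1+\tau'+2$, this proves (4.3).

The policy and nature's rule determine the sequence of cells, independently of the tracks. Choose in each round a track attaining $P$. The result is a path consistent with the policy. By (4.3), its weighted cost is at least $c\zeta\sum_k\omega_k=c\zeta T$. q.e.d

This proves (1.3).

## 5 State Aggregation and Controller Memory

Applying a finite DP or actor-critic algorithm under incomplete measurements requires a finite summary of the measurement history. The following definition includes the current cell, a window of recent measurements, the information set, and any other summary that is updated recursively.

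**Definition 5.1** *A finite controller consists of a finite set $Q$ of aggregate states, an initial element of $Q$, a control map $Q\to A$, and an update map $Q\times\{1,\dots,M\}\to Q$.*

**Definition 5.2** *The worst case average cost of a policy, and its optimal value over all policies, are*

$$\lambda_\mu(X)=\limsup_{n\to\infty}\frac1n\sup\sum_{k<n}c_k,\qquad\lambda^*(X)=\inf_\mu\lambda_\mu(X). \tag{5.1}$$

**Proposition 5.1** *For every system, every information set $X$ and every $0<\epsilon\le1$, there is a finite controller $\mu$ with*

$$\lambda_\mu(X)\le\lambda^*(X)+\epsilon,\qquad\ln|Q|\le M^2\,2^{O(d^2)}\,\epsilon^{-d}. \tag{5.2}$$

**Proof:** It suffices to obtain an error of $202\epsilon$ for $\epsilon\le1/120$. Put $a=\lambda^*(X)+\epsilon$ and $\mathcal X=\{Y:\lambda^*(Y)<a\}$.

Suppose $\lambda_\mu(Y)<a$. After any possible sequence of measurements, the continuation of $\mu$ also has average cost below $a$ from the resulting information set. This holds because every path from that set continues a path from $Y$. Hence $\mathcal X$ is closed, and $\mu$ uses only allowed controls.

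Apply Proposition 3.2 to $\mathcal X$, with one horizon equal to $n=\lceil K/\epsilon^3\rceil$ and the other tending to infinity. From each $Y\in\mathcal X$, allowed controls can keep the cost of $n$ steps at most $(a+200\epsilon)n$.

Round the costs up to multiples of $1/\lceil1/\epsilon\rceil$, which adds at most $\epsilon n$. By (2.3), an optimal policy for the rounded problem needs only the stage and the information vector. Together these take at most

$$nM\big(n\lceil1/\epsilon\rceil+2\big)^d$$

values. Restart this policy every $n$ steps from the current information set, which belongs to $\mathcal X$. Each block costs at most $(a+201\epsilon)n$ on every path. The bound on $|Q|$ follows from (3.1). q.e.d

**Proposition 5.2** *For the system of Section 4, there is $c>0$ such that every finite controller $\mu$ with $|Q|\ge2$ satisfies*

$$\lambda_\mu(\{o\})-\lambda^*(\{o\})\ge c\,(\ln|Q|)^{-1/\alpha}. \tag{5.3}$$

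*If $J^\mu_\beta$ is its worst case discounted cost from $o$, the same lower bound holds for $\liminf_{\beta\to1}(1-\beta)(J_\beta^\mu-J_\beta^*)$.*

**Proof:** Use the costs of Section 4. Then $\lambda^*(\{o\})=v(\{o\})=0$ by Propositions 4.2 and 4.3.

The closed loop system is a graph with at most $N|Q|$ vertices. Every path decomposes into cycles and a simple path. Hence $\lambda_\mu$ is the largest mean cost of a reachable cycle, and $J_n^*\le n\lambda_\mu+C|Q|$. Proposition 4.3 gives

$$\lambda_\mu\ge c(\ln n)^{-1/\alpha}-C|Q|/n.$$

Taking $n=(C'|Q|)^2$, with $C'$ a large integer constant, proves (5.3).

For the last assertion, follow a path to a cycle of largest mean and repeat that cycle forever. The normalized discounted cost of this path tends to $\lambda_\mu$, while $(1-\beta)J_\beta^*\to0$. q.e.d

Thus accuracy $\epsilon$, uniformly as $\beta\to1$, can require $\exp(c\epsilon^{-\alpha})$ aggregate states. This holds however the aggregate states are chosen and however the controller is learned.

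## 6 Conclusion

We have shown that finite summaries of the measurement history suffice for near optimal long run minimax control, and have determined how large they must be. For each fixed system, a horizon and a number of aggregate states of size $\exp(O(\epsilon^{-d}))$ give accuracy $\epsilon$. No assumption of mixing, positivity or observability is needed. The example shows that the exponent $d$ cannot be replaced by any number below $d-4$.

The exact exponent between $d-4$ and $d$ remains open, as do the rates for $d=2,3,4$. Our average cost criterion takes the worst path at each horizon before passing to the limit. We have not treated the criterion that first takes the limit along each infinite path, although the two agree for finite controllers.

## A Appendix

We prove Proposition 3.1. Coordinates of an information vector that are far apart interact only through their order. We therefore split the coordinates into ordered groups and use downward induction on the number of groups.

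**Configurations.** Add to $S$ an index $*$ for the time coordinate, and put $D=d+1$. A *label map* is a map $\pi:S\cup\{*\}\to\{0,\dots,D\}$ whose support lies in $S_m\cup\{*\}$ for some $m$. There are at most

$$B=M(D+1)^D$$

label maps. A *$g$-pattern* is a label map whose nonzero values are exactly $1,\dots,g$. Indices with the same nonzero label form a *group*.

A *configuration* $z$ consists of a label map $\pi$ and real coordinates $z_i$ on its support. Its *sites* are the distinct pairs $(\pi(i),z_i)$. We write $0_\pi$ when all coordinates vanish. For a $g$-pattern and $t\in\mathbb R^g$, define

$$(z+t)_i=z_i+t_{\pi(i)},\qquad\operatorname{rad}z=\min_t\|z+t\|.$$

Thus $\operatorname{rad}z$ is half the largest diameter of a group. To *center* $z$ is to translate it so that $\|z\|=\operatorname{rad}z$. We call $z$ *flat* if it has just $g$ sites.

Let $E$ have entries in $[-1,1]\cup\{-\infty\}$. In the configuration $zE$, index $j$ receives the lexicographically largest pair $(\pi(i),z_i+E_{ij})$ with $\pi(i)\ne0$ and $E_{ij}$ finite. It receives label 0 if there is no such pair. The resulting label map $\pi E$ depends only on $\pi$ and $E$, and

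$$(z+t)E=zE+t,\qquad\|zE\|\le\|z\|+1. \tag{A.1}$$

A *$g$-pair* consists of a nonempty set $\mathcal P$ of $g$-patterns and two real functions $G,F$ on the configurations with pattern in $\mathcal P$. Lipschitz conditions refer to a fixed pattern. If $z,z'$ have the same pattern $\pi\in\mathcal P$, a *$\theta$-move* at $(z,z')$ is a matrix $E$ such that

$$\pi E\in\mathcal P,\qquad G(zE)\ge G(z)+\theta,\qquad F(z'E)\le F(z')-\theta.$$

The pair has $\theta$-moves *on radii $(L,L')$* if such a move exists whenever $\|z\|\le L$ and $\|z'\|\le L'$. We write $F_\rho(z)=\rho F(z/\rho)$.

Suppose $G,F$ are 2-Lipschitz, $L\ge1$, $\rho\le1$ and $\theta\ge0$. By (A.1), a $\theta$-move made within radii $(L,L/\rho)$ satisfies

$$G(0_{\pi E})\ge G(0_\pi)-6L,\qquad F_\rho(0_{\pi E})\le F_\rho(0_\pi)+6L. \tag{A.2}$$

**Constants.** Put $\delta_g=\epsilon\,100^{g-D-1}$ and $K_D=1$. For $g=D,\dots,2$, define

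$$n_g=\big\lceil3^DB(12/\delta_g)^{D-g}\big\rceil,\qquad\nu_g=\big\lceil5(n_g+1)/\delta_g\big\rceil,\qquad Q_g=252e^{2\nu_g}/\delta_g,$$

$$\Lambda_g=3DK_gQ_g^B/\delta_g^3,\qquad K_{g-1}=20B\Lambda_g.$$

Then $\ln K_{g-1}-\ln K_g=O\big(3^DB^2(12/\delta_g)^{D-g+1}\big)$. Since $D-g+1\le d$, the constant $K=K_1$ satisfies (3.1).

For $2\le g\le D$, consider the following statement.

**$H_g$:** *There is no $(1+\delta_g)$-Lipschitz $g$-pair that has $(\epsilon-\delta_g)$-moves on radii $(L,L')$, with $L,L'\ge\Lambda_g$, and satisfies*

$$\frac{G(Lx)}L-\frac{F(L'x)}{L'}\le\max_{\pi\in\mathcal P}\Big[\frac{G(0_\pi)}L-\frac{F(0_\pi)}{L'}\Big]+\delta_g\qquad(\|x\|\le1). \tag{A.3}$$

The first proposition uses these statements to reduce the number of sites of an approximate maximizer.

**Proposition A.1** *Let $1\le j\le D$, and assume $H_k$ for all $j<k\le D$. Take a $(1+\delta_{j+1})$-Lipschitz $g$-pair with $2\le g\le j+1$, a number $0<\rho\le1$, and a nonempty set $Z$ of configurations with patterns in $\mathcal P$.*

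*Let $\phi$ be $(\delta_{j+1}/2)$-Lipschitz, depend only on the set of sites, and be nondecreasing in that set. Put $\Phi=G-F_\rho-\phi$, and suppose $\Phi^*=\sup_Z\Phi$ is finite. Call $z\in Z$ nearly maximal if $\Phi(z)\ge\Phi^*-K_j$. Assume the following for each nearly maximal $z$.*

*(i) $Z$ contains every configuration with pattern in $\mathcal P$ each of whose sites is within $K_j$ of a site of $z$ with the same label.*

*(ii) There is an $(\epsilon-\delta_{j+1})$-move at $(z,z')$ whenever $z'$ has the same pattern and $\|z-\rho z'\|\le K_j$.*

*Then some nearly maximal configuration has at most $j$ sites.*

**Proof:** We show, for $k=D,\dots,j$, that some $z^*\in Z$ with at most $k$ sites has $\Phi(z^*)\ge\Phi^*-K_k$. This is clear for $k=D$. Suppose it holds for some $k>j$ but fails for $k-1$. Then $z^*$ has exactly $k$ sites. Put $\Lambda=\Lambda_k$.

Two sites in the same group are more than $4\Lambda$ apart. Otherwise, moving one onto the other would lower $\Phi$ by at most $16\Lambda$, and $K_k+16\Lambda\le K_{k-1}$.

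List the sites in lexicographic order as $(g_1,a_1),\dots,(g_k,a_k)$. Let $y$ be a configuration whose label map $\chi$ takes values in $\{0,\dots,k\}$. Define $\iota y$ and $\iota'y$ by giving each index $i$ in its support the label $g_{\chi(i)}$ and the coordinate

$$(\iota y)_i=a_{\chi(i)}+y_i,\qquad(\iota'y)_i=a_{\chi(i)}/\rho+y_i.$$

The separation of the sites gives

$$(\iota y)E=\iota(yE),\quad(\iota'y')E=\iota'(y'E)\qquad(\|y\|\le\Lambda,\ \|y'\|\le\Lambda/\rho). \tag{A.4}$$

For $0\le i\le B$, let $\mathcal P_i$ consist of those $\chi$ for which $\iota0_\chi$ has its pattern in $\mathcal P$ and

$$(G-F_\rho)(\iota0_\chi)\ge(G-F_\rho)(z^*)-12i\Lambda.$$

These sets are nonempty and increasing, so $\mathcal P_i=\mathcal P_{i+1}$ for some $i<B$. Fix this $i$.

Let $y$ have label map $\chi\in\mathcal P_i$ and $\|y\|\le\Lambda$. By (i), $\iota y\in Z$. The sites of $\iota0_\chi$ are among those of $z^*$, so

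$$\Phi(\iota y)\ge\Phi^*-K_k-12B\Lambda-5\Lambda\ge\Phi^*-K_{k-1}. \tag{A.5}$$

Taking $y=0_\chi$ shows that $\chi$ uses all $k$ labels, since the assertion was assumed to fail for $k-1$. Hence $(\mathcal P_i,G\circ\iota,F\circ\iota')$ is a $k$-pair.

By (A.5), (ii) and (A.4), this pair has $(\epsilon-\delta_k)$-moves on radii $(\Lambda,\Lambda/\rho)$. The moves stay in $\mathcal P_i$, because the estimate (A.2) places their label maps in $\mathcal P_{i+1}$.

Finally, $\Phi(\iota y)\le\Phi^*$ gives

$$(G-F_\rho)(\iota y)\le(G-F_\rho)(z^*)+K_k+\delta_k\Lambda/2\le(G-F_\rho)(z^*)+\delta_k\Lambda.$$

Since $z^*=\iota0_\chi$ for some $\chi\in\mathcal P_i$, the new pair satisfies (A.3). This contradicts $H_k$. q.e.d

**Proposition A.2** *$H_g$ holds for $2\le g\le D$.*

**Proof:** Assume $H_k$ for all $g<k\le D$, and suppose that a pair violates $H_g$. Write $\delta,n,\nu,Q$ for the constants at level $g$. Proposition A.1 will be used with $j=g$, for which $\delta_{j+1}=100\delta$.

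Replacing $(G,F,L,L')$ by $(-F,-G,L',L)$ if necessary, assume that $\rho=L/L'\le1$.

*Step 1: a common slope.* Let $|\cdot|$ be the Euclidean norm. Maximize

$$\Theta(z,a)=G(z)-F_\rho(z+a)-8\delta\|z\|-\frac{|a|^2}{\delta L}$$

over $\|z\|\le L$ and $a\in\mathbb R^g$. Put $m_0=\max_\pi(G-F_\rho)(0_\pi)$. The maximum is at least $m_0$, and (A.3) gives

$$\Theta(z,a)\le m_0+\delta L+2|a|-\frac{|a|^2}{\delta L}-8\delta\|z\|\le m_0+2\delta L-8\delta\|z\|.$$

So the maximum is attained, with $a=a^*$ and $|a^*|\le3\delta L$. Since $K_g\le\delta L$, every $z$ for which $\Theta(z,a^*)$ is within $K_g$ of the maximum has $\|z\|\le3L/8$.

Proposition A.1 therefore applies to $G$ and $F(\cdot+a^*/\rho)$ on the ball of radius $L$, with $\phi=8\delta\|\cdot\|$. It gives a flat configuration $z^\circ=0_{\pi^\circ}+t^\circ$ with $\Theta(z^\circ,a^*)\ge\max\Theta-K_g$. Put

$$G_1(z)=G(z+t^\circ)-G(z^\circ),\qquad F_1(z)=F\Big(z+\frac{t^\circ+a^*}\rho\Big)-F\Big(\frac{z^\circ+a^*}\rho\Big).$$

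This pair has $(\epsilon-\delta)$-moves on radii $(L/4,L/(4\rho))$.

Set $p=-2a^*/(\delta L)$ and $R=\delta^2L/(2D)$. Compare $\Theta(z+t^\circ,a^*+a)$ with $\Theta(z^\circ,a^*)$. For $\|z\|,\|a\|\le2R$, this gives

$$G_1(z)-(F_1)_\rho(z+a)\le K_g+8\delta\|z\|-p\cdot a+\delta\|a\|. \tag{A.6}$$

Define the envelopes

$$\begin{aligned}G_2(y)&=\max_{\|t\|\le R}\big[G_1(y+t)-p\cdot t-10\delta\|y+t\|\big],\\ F_2(y)&=\min_{\|t\|\le R/\rho}\big[F_1(y+t)-p\cdot t+10\delta\|y+t\|\big].\end{aligned}$$

They are $(1+11\delta)$-Lipschitz, and $G_2(0_{\pi^\circ})\ge0\ge F_2(0_{\pi^\circ})$. They have $(\epsilon-11\delta)$-moves on radii $(R,R/\rho)$. To see this, take a move of $(G_1,F_1)$ at the two optimizing translates, keep the same translations after the move, and use (A.1).

Let $\|y\|\le R$. Let $t$ attain $G_2(y)$, and let $t'/\rho$ attain $F_2(y/\rho)$. Applying (A.6) with $z=y+t$ and $a=t'-t$ gives

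$$G_2(y)-(F_2)_\rho(y)\le K_g-\delta\big(\|y+t\|+\|y+t'\|\big). \tag{A.7}$$

*Step 2: normalization.* For $\ell>0$, let

$$\mathcal P(\ell)=\{\pi\in\mathcal P:\ G_2(0_\pi)\ge-\ell,\ (F_2)_\rho(0_\pi)\le\ell\}.$$

These sets increase with $\ell$ and contain $\pi^\circ$. Hence $\mathcal P(\ell)=\mathcal P(Q\ell)$ for some $\ell\in\{K_g,K_gQ,\dots,K_gQ^{B-1}\}$. Fix this $\ell$, and put $R'=Q\ell/7$. The choice of $\Lambda_g$ ensures that $8R'/\delta\le R$.

By (A.2), moves made within radii $(R',R'/\rho)$ from a pattern in $\mathcal P(\ell)$ stay in $\mathcal P(\ell)$. We restrict to these patterns from now on.

For $\|y\|\le R'$, the left side of (A.7) is at least $-2\ell-4R'$. So $\|y+t\|$ and $\|y+t'\|$ are at most $7R'/\delta$. If also $\|y+a\|\le R'$, then $\|t-a\|,\|t'-a\|\le R$, and these translations can be used in the envelopes at $y+a$. Exchanging the roles of $y$ and $y+a$, we obtain

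$$G_2(y+a)=G_2(y)+p\cdot a,\qquad(F_2)_\rho(y+a)=(F_2)_\rho(y)+p\cdot a \tag{A.8}$$

whenever $\|y\|,\|y+a\|\le R'$.

Put $G_3=G_2-\max_\pi G_2(0_\pi)$ and $F_3=F_2-\min_\pi F_2(0_\pi)$. The maximum here is nonnegative, and by (A.7) it is at most $2\ell$. The minimum is nonpositive. Therefore

$$-3\ell\le G_3(0_\pi)\le0\le F_3(0_\pi),\qquad G_3-(F_3)_\rho\le\ell\ \text{ on }\|y\|\le R'. \tag{A.9}$$

Also $F_3(0_\pi)=0$ for at least one pattern.

*Step 3: passing to a smaller scale.* On the unit ball, define

$$G^\sigma(x)=e^{-\sigma}G_3(e^\sigma x),\qquad F^\tau(x)=e^{-\tau}F_3(e^\tau x).$$

Let $\Sigma=\{x:\|x\|=\operatorname{rad}x=1\}$, which may be empty. Put

$$\sigma_-=\ln(12\ell/\delta),\qquad\sigma_0=\ln(R'/3),\qquad\tau_0=\sigma_0-\ln\rho.$$

By the choice of $Q$, $\sigma_0-\sigma_-=2\nu$.

*Claim. Suppose that $\sigma_-\le\sigma\le\sigma_0$, that $\sigma\le\tau\le\tau_0$, and that $G^\sigma\le F^\tau+2\delta$ on $\Sigma$. Then $G^{\sigma-1}\le F^{\tau-1}+\delta$ on the unit ball, and $\sigma\ne\tau$.*

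Put $s=e^\sigma$ and $\rho'=e^{\sigma-\tau}$. We apply Proposition A.1 to $\Phi=G_3-(F_3)_{\rho'}-\phi$, with

$$Z=\{\operatorname{rad}z\le s,\ \|z\|\le2s\},\qquad\phi(z)=16\delta(\operatorname{rad}z-s/e)^++4\delta(\|z\|-s)^+.$$

By (A.8), $G_3-(F_3)_{\rho'}$ is invariant under translations within $Z$. By (A.9), $\Phi^*\ge-3\ell$. Recall that $K_g\le\ell\le\delta s/12$.

If $\operatorname{rad}z\ge s-K_g$, center $z$ and dilate it to a point of $s\Sigma$. The dilation moves it by at most $K_g$, so

$$\Phi(z)\le2\delta s+4K_g-8\delta s<-4\ell.$$

If $\|z\|\ge2s-K_g$, centering $z$ raises $\Phi$ by at least $4\delta(s-K_g)>K_g$. In neither case is $z$ nearly maximal, which proves (i). Condition (ii) holds because $2s\le R'$ and $(2s+K_g)/\rho'\le3e^\tau\le R'/\rho$.

Some flat configuration is therefore nearly maximal. On flat configurations $\Phi\le0$, by (A.8) and (A.9). Since $\phi$ vanishes on the ball of radius $s/e$,

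$$G_3(z)-(F_3)_{\rho'}(z)\le K_g\qquad(\|z\|\le s/e). \tag{A.10}$$

Dividing by $s/e$ gives the inequality in the claim.

If $\sigma=\tau$, start from a point $0_\pi$ with $F_3(0_\pi)=0$, and make $\lfloor s/e\rfloor$ moves with $z'=z$. The configurations stay in the ball of radius $s/e$. Each move raises $G_3-F_3$ by at least $2(\epsilon-11\delta)\ge178\delta$. The initial value is at least $-3\ell$ and the total increase exceeds $4\ell$, contrary to (A.10). This proves the claim.

*Step 4: making the scales equal.* For $\sigma\ge\sigma_--1$, we have $|G^\sigma|\le3$ on the unit ball, and $G^\sigma(x)$ is 5-Lipschitz in $\sigma$. By (A.9), the claim applies at $(\sigma_0,\tau_0)$.

Each application improves the error from $2\delta$ to $\delta$. This leaves room to lower $\sigma$ by a further $\delta/5$. Induction on $i\le\nu$ gives

$$G^\sigma\le F^{\tau_0-i}+2\delta\ \text{ on }\Sigma,\qquad\sigma_0-i-i\delta/5\le\sigma\le\sigma_0-i. \tag{A.11}$$

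Put $\sigma_1=\sigma_0-\nu-n-1$, and define

$$U_i=\sup_{\sigma_1\le\sigma\le\sigma_1+i}G^\sigma,\qquad0\le i\le n+1.$$

By (A.11) and the choice of $\nu$, we have $U_{n+1}\le F^{\tau_0-\nu}+2\delta$ on $\Sigma$. We next show that, for some $0\le i\le n$,

$$U_{i+1}\le U_i+\delta\quad\text{on }\Sigma. \tag{A.12}$$

This is trivial if $\Sigma$ is empty. Otherwise, consider the differences $U_{i+1}-U_i$. They are nonnegative and 4-Lipschitz, and their sum is at most 6. By (A.8), they are invariant under translations within the unit ball.

Every point of $\Sigma$ can be translated within that ball so that each group has a coordinate equal to $1$. One group then also has a coordinate equal to $-1$. At most $D-g-1$ coordinates remain. Rounding these to within $\delta/8$ gives a net of at most $3^DB(9/\delta)^{D-g-1}$ points.

If (A.12) fails for an index $i$, the corresponding difference exceeds $\delta/2$ at a net point. This can happen fewer than $12/\delta$ times at each net point, and hence for fewer than $n$ indices. This proves (A.12).

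Fix an index $i$ satisfying (A.12). Suppose that $U_{i+1}\le F^\tau+2\delta$ on $\Sigma$, where $\sigma_1+i+1\le\tau\le\tau_0$. Apply the claim to every $\sigma\in[\sigma_1+1,\sigma_1+i+1]$. This gives $U_i\le F^{\tau-1}+\delta$, and then (A.12) gives

$$U_{i+1}\le F^{\tau-1}+2\delta\quad\text{on }\Sigma.$$

Thus $\tau$ can be lowered repeatedly, with the same function $U_{i+1}$ and the same error. Start at $\tau=\tau_0-\nu\ge\sigma_1+n+1$, and continue until $\tau\in[\sigma_1+i,\sigma_1+i+1)$. At that point $G^\tau\le U_{i+1}\le F^\tau+2\delta$ on $\Sigma$. This is the case $\sigma=\tau$, which the claim excludes. q.e.d

**Proof of Proposition 3.1:** Regard a point $(w,t)$ as a configuration in which the states of $X$ have label 1, and $*$ has label 2 and coordinate $t$. Extend each step by $E_{**}=-1$, with entries $-\infty$ between $*$ and the states.

Suppose first that $h_1\ge h_2$. Consider the 2-pair $G(h_1\,\cdot)/h_1$ and $F(h_2\,\cdot)/h_2$. In Proposition A.1, take $\rho=h_2/h_1$, $j=1$, $\phi=0$, and $Z$ the set of all its configurations. Then $\Phi=(G-F)(h_1\,\cdot)/h_1$.

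The statements $H_k$ hold by Proposition A.2, and condition (i) is trivial. The conclusion is impossible, since every configuration has at least two sites. So condition (ii) fails for some pair of configurations. Multiplying them by $h_1$ and $h_2$, respectively, gives the required points $z,z'$.

If $h_1<h_2$, apply the same argument to $(-F,-G)$. Now $(G-F)(z')$ is within $K\bar h$ of the supremum, and $\|z-z'\|\le K\bar h$. Since $G-F$ is 2-Lipschitz, its value at $z$ is within $3K\bar h$ of the supremum. q.e.d
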